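\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{When Can a Schedule Replace Norm Control?\\
A Sign Criterion for Stochastic Muon on Scale-Invariant Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent optimizers control the Frobenius norm of each weight matrix explicitly, whereas standard Muon leaves it to learning-rate and weight-decay schedules. We give a criterion for when schedules are enough. Consider Muon with Newton--Schulz conditioning and heavy-ball momentum on one scale-invariant matrix, with smooth bounded gradient noise that has a nondegenerate density. Let $U_*$ be a linearly stable rest point of the mean angular dynamics, and let $\zeta$ be the mean inward component of the step there. Fixed-norm Muon converges locally to $U_*$ for every $\zeta$. Additive Muon does so, with suitable weight decay, when $\zeta\le0$. When $\zeta>0$, it converges to $U_*$ with probability zero under every predetermined schedule, even one designed with full knowledge of the problem. Without momentum the schedule is unrestricted. With momentum $\beta$, we require bounded weight decay and learning rates whose exponential growth rate is below $1/\beta$. Both signs occur for the cosine loss with i.i.d.\ noise. For a class of momentum-free problems on this loss with position-independent update statistics, we also determine the best last-iterate rate over all schedules tuned to a horizon $T$. If $\lambda$ is the angular contraction rate and $\zeta>0$, this rate is $T^{-\min\{1,\lambda/\zeta\}+o(1)}$. The exponent can be arbitrarily small, while fixed-norm Muon attains $O(\log^2T/T)$.
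\end{abstract}

\section{Introduction}

Most optimizers for neural networks add a conditioned step to each weight matrix. For Muon \cite{jordan} with decoupled weight decay, the rule is
\begin{equation}
W_{t+1}=(1-\eta_tw_t)W_t-\eta_tQ_t,
\label{eq:add}
\end{equation}
where $Q_t$ is the orthogonalized momentum. We call a sequence of learning rates $\eta_t$ and decay coefficients $w_t$ a \emph{schedule} if it is fixed before the run starts.

Write $W_t=\rho_tU_t$, where $\rho_t$ is the Frobenius norm. A scale-invariant loss sees only $U_t$, which moves at a speed proportional to $\eta_t/\rho_t$. Xu, Qu, Sun and Zhuo \cite{rode} point out that Muon's step has a radial component even when the gradient has none, and that weight decay controls its effect only indirectly. Their optimizer RODE treats the norm as a separate variable. In their GPT-2 intervention, merely fixing the norm already improves Muon. Other studies find that a suitable learning rate reproduces fixed-norm training \cite{xiao,liu,yuan}. This leaves a basic question: can norm control achieve something that no schedule can, however well it is tuned to the problem?

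The answer depends on the mean $\zeta$ of $\ip{Q_t}{U_t}$ at the target direction. Near that direction, and in time $\sum_t\eta_t$, the norm approximately follows
\[
\dot\rho=-\zeta-w\rho .
\]
If $\zeta<0$, weight decay creates a stable equilibrium. If $\zeta>0$, the norm reaches zero in finite time. A schedule can then sustain small angular steps only by making the learning rate vanish together with the norm. This is possible in the mean dynamics. We show that it fails under noise, because the schedule would have to predict the samples that are still to come.

The results are as follows.
\begin{itemize}
\item \textbf{A sign criterion} (Theorem~\ref{thm:sign}). Under a smoothness and density assumption on the noise, some admissible schedule makes additive Muon converge locally to a stable direction if and only if $\zeta\le0$. Fixed-norm Muon converges locally for either sign. Every schedule is admissible without momentum. With momentum $\beta$, admissibility means bounded weight decay and learning-rate growth at an exponential rate below $1/\beta$.
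\item \textbf{A simple loss on which schedules fail} (Proposition~\ref{prop:example}). For Muon's quintic, every momentum and every matrix shape of at least $2\times2$, there is a cosine loss with i.i.d.\ noise whose minimizer has $\zeta>0$. Negating the noise preserves the loss and the gradient covariance but reverses the sign.
\item \textbf{The exact finite-horizon exponent} (Theorem~\ref{thm:rate}). For a class of momentum-free problems on the cosine loss with position-independent update statistics, the best schedule of length $T$ has error $T^{-\min\{1,\lambda/\zeta\}+o(1)}$ when $\zeta>0$. Here $\lambda$ is the angular contraction rate, and arbitrary large steps and restarts are allowed. In an explicit family with large noise level $\sigma$, error $\epsilon$ takes $\epsilon^{-\Omega(\sigma)}$ steps under the best schedule and $\epsilon^{-1+o(1)}$ steps with a fixed norm, as $\epsilon\to0$.
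\end{itemize}

\section{Related Work}

\paragraph{Scale invariance and weight decay.}
The norm of a scale-invariant weight sets its effective learning rate \cite{laarhoven}. Arora, Li and Lyu \cite{arora} prove that this tunes the rate of gradient descent automatically. Their argument uses the orthogonality of the step and the weight, which Muon lacks. Kosson, Messmer and Jaggi \cite{kosson} describe the equilibrium between norm growth and decay. Li and Arora \cite{liarora} absorb weight decay into an increasing learning rate, and we use their change of variables.

\paragraph{Norm control and learning-rate matching.}
RODE \cite{rode}, Hyperball \cite{wen} and magnitude--direction decoupling \cite{hagele} control the norm directly. The analysis in \cite{rode} bounds averaged gradients under an assumption that the radius stays in a fixed interval. It does not compare RODE with additive updates. Xiao et al.\ \cite{xiao}, Liu et al.\ \cite{liu} and Yuan et al.\ \cite{yuan} reproduce fixed-norm runs by matching effective learning rates, using the measured state of the run. Graldi, Orvieto and Koloskova \cite{graldi} instead design schedules from a model of the norm. Our results concern the gap between measuring the norm and predicting it.

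\paragraph{Nonconvergence.}
Muon can fail on convex Lipschitz functions \cite{parshakova}, and constant weight decay can exclude a minimizer of large norm \cite{apte}. Here the loss is smooth and indifferent to the norm, and the same optimizer converges once its norm is fixed. Our argument adapts an idea from the study of unstable points in stochastic approximation: a convergent run would have to cancel its own future noise \cite{pemantle,brandiere}. In our setting the target direction is stable, the instability lies in the effective step size, and the schedule need not satisfy the Robbins--Monro conditions. We also use Gordin's martingale decomposition \cite{gordin} and the ODE method \cite{kushner}.

\section{Setting}

Matrices lie in $\R^{m\times n}$ with $m,n\ge2$. Norms and inner products are Frobenius. For a unit matrix $U$, let $\cP_UX=X-\ip XUU$.

\subsection{Conditioner}

If $M\ne0$ has singular value decomposition $P\Sigma V^\top$, put
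\[
\Phi(M)=P\,\phi(\Sigma/\|M\|)\,V^\top,\qquad \Phi(0)=0 .
\]
Here $\phi$ is an odd polynomial with $\phi(x)\ge c_\phi x$ on $[0,1]$ for some $c_\phi>0$. The map $\Phi$ is odd, homogeneous of degree zero and analytic away from $0$. For some constant $q_*$,
\begin{equation}
\ip M{\Phi(M)}\ge c_\phi\|M\|,\qquad \|\Phi(M)\|\le q_* .
\label{eq:cond}
\end{equation}
Call $\Phi$ \emph{nonlinear} if there are $\sigma_1,\sigma_2>0$ with $\sigma_1^2+\sigma_2^2=1$ whose gains $k_i=\phi(\sigma_i)/\sigma_i$ differ.

Muon iterates $p(x)=3.4445x-4.7750x^3+2.0315x^5$. Any number $J\ge1$ of iterations gives a nonlinear conditioner. Indeed, $p(x)\ge0.63x$ for $x\ge0$, and $p$ maps $[0,1.25]$ into itself. Hence $\phi(1)\le1.25$, whereas $\phi(x)/x\to3.4445^J$ as $x\to0$.

\subsection{Additive and fixed-norm updates}

Let $\xi_t$ be i.i.d.\ samples. A stochastic gradient of a scale-invariant loss at $W=\rho U$ has the form $G(U,\xi)/\rho$, where $\ip{G(U,\xi)}U=0$. Starting from $\|W_0\|=1$ and $M_{-1}=0$, set
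\[
M_t=\beta M_{t-1}+G(U_t,\xi_t)/\rho_t,\qquad Q_t=\Phi(M_t),\qquad 0\le\beta<1 .
\]
\emph{Additive Muon} uses \eqref{eq:add} with a deterministic schedule such that $\eta_t>0$, $w_t\ge0$ and $\alpha_t:=1-\eta_tw_t>0$. \emph{Fixed-norm Muon} uses
\[
W_{t+1}=\frac{W_t-\eta_tQ_t}{\|W_t-\eta_tQ_t\|}.
\]
It corresponds to the intervention ``Muon + NormProj'' of \cite{rode}.

\subsection{Effective learning rate}

For additive Muon, define $\bar W_t=W_t/\prod_{i<t}\alpha_i$, $\bar\rho_t=\|\bar W_t\|$ and $\bar\eta_t=\eta_t/\prod_{i\le t}\alpha_i$. Then
\begin{equation}
\bar W_{t+1}=\bar W_t-\bar\eta_tQ_t,\qquad
U_{t+1}=\frac{U_t-a_tQ_t}{\|U_t-a_tQ_t\|},\qquad
a_t:=\frac{\bar\eta_t}{\bar\rho_t}.
\label{eq:bar}
\end{equation}
The numbers $\bar\eta_t$ are deterministic, but the effective learning rate $a_t$ is random. For fixed-norm Muon, $a_t=\eta_t$.

\section{Theory}

\subsection{The sign criterion}

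The mean update at a frozen direction $U$ is
\[
F(U)=\E\,\Phi\Big(\sum_{j\ge0}\beta^jG(U,\xi_j)\Big).
\]
The mean angular dynamics is $\dot U=-\cP_UF(U)$. Fix a unit matrix $U_*$.

\begin{assumption}[Smooth nondegenerate noise]
\label{as:noise}
The map $G(\cdot,\xi)$ is $C^2$ on the unit sphere, with $C^2$ norm bounded uniformly in $\xi$. For each $U$, the matrix $G(U,\xi)$ has a density on the tangent space at $U$, bounded uniformly in $U$. At $U_*$, this density is bounded below by a positive constant near $0$.
\end{assumption}

Appendix~\ref{app:avg} shows that $F$ is then $C^2$.

\begin{assumption}[Stable direction]
\label{as:stable}
$F(U_*)=\zeta U_*$ for some $\zeta\in\R$, and all eigenvalues of the linearization of $U\mapsto\cP_UF(U)$ at $U_*$ have positive real part.
\end{assumption}

We call $\zeta$ the \emph{radial drift}. Since $Q_t$ is subtracted, a positive drift points inward.

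\begin{definition}[Admissible schedule]
If $\beta=0$, every schedule is admissible. If $\beta>0$, a schedule is admissible when $\sup_tw_t<\infty$ and $\eta_t\le\Gamma\Lambda^{t-s}\eta_s$ for all $s\le t$, with some constants $\Gamma$ and $1\le\Lambda<1/\beta$.
\end{definition}

The growth condition allows any nonincreasing learning rate after any finite warm-up. It also allows polynomial growth, and restarts that stay within a constant factor of a nonincreasing sequence.

\begin{theorem}[Sign criterion]
\label{thm:sign}
Suppose Assumptions~\ref{as:noise} and~\ref{as:stable} hold. There is a neighborhood $\mathcal N$ of $U_*$ on the sphere such that, for large $t_0$:
\begin{enumerate}
\item[(a)] For every $\zeta$, fixed-norm Muon with $W_0\in\mathcal N$ and $\eta_t=1/(t+t_0)$ satisfies $\Prob(U_t\to U_*)\ge1-O(t_0^{-1/2})$.
\item[(b)] If $\zeta\le0$, the same holds for additive Muon with these learning rates and $w_t=-\zeta$.
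\item[(c)] If $\zeta>0$, additive Muon satisfies $\Prob(U_t\to U_*)=0$ for every admissible schedule and every $W_0$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:sign} gives the proof. With skewed noise, a stable direction need not minimize the loss. In the next example it is the only local minimizer, so the failure is due to the norm alone.

\begin{proposition}[Both signs occur]
\label{prop:example}
Let $\Phi$ be nonlinear, $\beta\in[0,1)$ and $U_*=e_1e_1^\top$. There is a bounded mean-zero random matrix $Z$ such that the sample losses
\[
f_Z(W)=1-\ip{U_*-Z}{W/\|W\|}
\]
satisfy Assumptions~\ref{as:noise} and~\ref{as:stable} with $\zeta>0$. The sample losses $f_{-Z}$ satisfy them with $\zeta<0$.
\end{proposition}

The proof is in Appendix~\ref{app:example}. Both problems have population loss
\begin{equation}
f(W)=1-\ip{U_*}{W/\|W\|}.
\label{eq:cos}
\end{equation}
On the first, $f(W_t)$ almost surely fails to tend to zero under every admissible schedule.

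\subsection{The best rate at a finite horizon}

Theorem~\ref{thm:sign} concerns one infinite schedule. A schedule designed for a horizon $T$ can try to stop just before the norm collapses. We determine how much this achieves in the following class.

\begin{definition}[Homogeneous problem]
\label{def:hom}
Let $\beta=0$, let $f$ be as in \eqref{eq:cos} for some unit $U_*$, and write $Q=\Phi(G(U,\xi))$. The problem is \emph{homogeneous} if each sample has a \emph{type} $(z,q,\mu)$, depending only on $\xi$, such that for every $U$
\[
\ip QU=z,\qquad \|\cP_UQ\|=q,\qquad \E[\cP_UQ\mid z,q,\mu]=\mu\nabla f(U).
\]
We require $q\ge2|z|$, $0\le\mu\le q/4$ and $\lambda:=\E\mu>0$. If $\zeta:=\E z$ is positive, we also require that $z$ is not almost surely constant.
\end{definition}

In this class $F(U)=\zeta U+\lambda\nabla f(U)$. Thus $\zeta$ is again the radial drift, and $\lambda$ is the angular contraction rate at $U_*$. The next two results do not use Assumption~\ref{as:noise}. They also hold for the exact polar factor, for which $\phi=1$ on $(0,1]$ and $\phi(0)=0$.

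\begin{theorem}[Optimal exponent of a schedule]
\label{thm:rate}
Fix a homogeneous problem and a start $W_0\perp U_*$. Let $\mathcal E(T)$ be the infimum of $\E f(W_T)$ for additive Muon over all schedules of length $T$. As $T\to\infty$,
\[
\mathcal E(T)=
\begin{cases}
T^{-1+o(1)},&\zeta\le\lambda,\\
T^{-\lambda/\zeta+o(1)},&\zeta>\lambda .
\end{cases}
\]
In both cases, fixed-norm Muon with $\eta_t=\log T/(\lambda T)$ has $\E f(W_T)=O(\log^2T/T)$.
\end{theorem}

The exponent has a short explanation. With $T$ noisy steps, a schedule can aim the final norm only to relative precision $T^{-1/2}$. The norm shrinks like $\exp(-\zeta\sum_ta_t)$, so the usable total $\sum_ta_t$ is about $\log T/(2\zeta)$. The loss decays like $\exp(-2\lambda\sum_ta_t)$. The main work is to show that repeated collapses and restarts do not improve on this.

\begin{proposition}[Every exponent occurs]
\label{prop:oracle}
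For a nonlinear conditioner there is $\zeta_0>0$ with the following property. For all $|\zeta|\le\zeta_0$ and $\sigma\ge8$, the loss \eqref{eq:cos} on $\R^{4\times2}$ has an unbiased tangent gradient oracle with $\|G(U,\xi)\|=\sigma$ that defines a homogeneous problem with drift $\zeta$ and $\lambda=\phi(1)/\sigma$.
\end{proposition}

Take $\zeta=\zeta_0$ and a fixed large $\sigma$. As $\epsilon\to0$, the best schedule needs $\epsilon^{-\zeta_0\sigma/\phi(1)+o(1)}$ steps to reach expected loss $\epsilon$. Fixed-norm Muon needs $\epsilon^{-1+o(1)}$. Appendix~\ref{app:rate} proves Theorem~\ref{thm:rate} and Proposition~\ref{prop:oracle}.

\section{Discussion}

\paragraph{What norm control provides.}
Norm control is often motivated by norm growth. In our setting, outward drift is the case that weight decay handles. Inward drift is the case that needs feedback from the run. Proposition~\ref{prop:example} shows that the loss and the gradient covariance do not determine which case applies.

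\paragraph{Relation to the evidence.}
The average of $\ip{Q_t}{U_t}$ is easy to record during training. Xiao et al.\ \cite{xiao} report a negative weight--update cosine in their runs, which is consistent with the favorable case. The relevant quantity is the limit at small angular steps, because momentum lag adds its own radial term at finite steps. We do not claim that $\zeta>0$ occurs in any particular language model.

\paragraph{Limitations.}
We treat one exactly scale-invariant matrix, heavy-ball momentum and normalization without a numerical stabilizer. The comparison isolates norm control and does not analyze RODE's projected Newton--Schulz iteration. Parts (a) and (b) of Theorem~\ref{thm:sign} are local. Part (c) excludes pathwise convergence but not good individual checkpoints. Theorem~\ref{thm:rate} concerns the last iterate without momentum. The oracle in Proposition~\ref{prop:oracle} is constructed separately at each $U$ and is not claimed to be the gradient of a smooth sample loss. We have not proved the exponent $\lambda/\zeta$ in the generality of Theorem~\ref{thm:sign}.

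\section{Conclusion}

Under the stated noise and schedule assumptions, the sign of the radial drift decides whether additive Muon can converge to a stable direction of fixed-norm Muon. In the homogeneous class, the ratio of angular contraction to inward drift gives the best finite-horizon exponent. These results identify a benefit of explicit norm control that tuning a schedule cannot recover.

\appendix

\section{Proof of the Sign Criterion}
\label{app:sign}

We bound the memory of the momentum, split the update into its mean and a noise term, and show that the remaining noise cannot be predicted. We then show that convergence under inward drift would predict it.

\subsection{Notation}

Extend the samples to $t\in\mathbb Z$ and let $\cF_t=\sigma(\xi_i:i<t)$. Then $W_t$ and $a_t$ are $\cF_t$-measurable. Put $U_t=U_0$ for $t<0$, and let $\cT$ be the tangent space at $U_*$. Positive constants $c,C$ may change between lines. They depend on the problem, on $\Phi$ and $\beta$, and on the schedule. In Lemmas~\ref{lem:mem} and~\ref{lem:avg}, they depend on the schedule only through $\Gamma$, $\Lambda$ and an upper bound on $\eta_0$.

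For an event $A$, we say that $Y_s=o_P(v_s)$ \emph{on} $A$ if $\Prob(A\cap\{|Y_s|>\epsilon v_s\})\to0$ for each $\epsilon>0$. We use $O_P$ in the corresponding sense.

\subsection{Memory of the momentum}

\begin{lemma}
\label{lem:mem}
For additive Muon with an admissible schedule, almost surely
\begin{equation}
\ip{M_t}{W_{t+1}}\le-c_\phi\eta_t\|M_t\|<0 .
\label{eq:neg}
\end{equation}
Moreover, $\pi_{t,j}:=\beta^j\rho_t/\rho_{t-j}\le C\vartheta^j$ for some $\vartheta\in(\beta,1)$, and $a_t\to0$ almost surely on $\{U_t\to U_*\}$.
\end{lemma}

\begin{proof}
The gradient is tangent, so $\ip{M_t}{W_t}=\beta\ip{M_{t-1}}{W_t}$. This is nonpositive by induction. Now \eqref{eq:add} and \eqref{eq:cond} give \eqref{eq:neg}, since the density assumption makes $M_t\ne0$ almost surely. In particular, $\rho_{t+1}\ge c_\phi\eta_t$.

If $\beta>0$, this bound, $\rho_0=1$ and admissibility give
\[
\rho_t\le\rho_s+q_*\sum_{i=s}^{t-1}\eta_i\le\rho_s\big(1+C(t-s)\Lambda^{t-s}\big).
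\]
Since $\beta\Lambda<1$, the bound on $\pi_{t,j}$ follows. It is trivial if $\beta=0$.

On $\{U_t\to U_*\}$, tangency gives
\[
\ip{\rho_tM_t}{U_{t+1}}=\sum_{j=0}^t\pi_{t,j}\ip{G(U_{t-j},\xi_{t-j})}{U_{t+1}-U_{t-j}}\longrightarrow0 .
\]
We have $\eta_t/\rho_{t+1}\ge a_t/(1+q_*a_t)$, so \eqref{eq:neg} implies $\min\{1,a_t\}\,\|\rho_tM_t\|\to0$. The density bound gives $\Prob(\|\rho_tM_t\|\ge c\mid\cF_t)\ge1/2$. By the conditional Borel--Cantelli lemma, if $a_t\ge\epsilon$ infinitely often, then almost surely $\|\rho_tM_t\|\ge c$ at infinitely many of these times. Hence $a_t\to0$.
\end{proof}

\subsection{Averaging the update}
\label{app:avg}

Define $H(N,U)=\E\Phi(N+G(U,\xi))$. Homogeneity gives $\|D^k\Phi(M)\|\le C\|M\|^{-k}$ for $k\le2$. The tangent spaces have dimension at least three, so
\[
\Prob(\|N+G(U,\xi)\|\le r)\le Cr^3 .
\]
Split $\Phi$ smoothly into pieces supported on the shells $\|M\|\asymp2^{-i}$, $i\ge1$, and one piece supported away from $0$. The $i$th shell contributes $O(2^{-i})$ to the $C^2$ norm of $H$. Thus $H$ is $C^2$ with bounded derivatives. Since $\|\Phi(M)-\Phi(M')\|\le C\|M-M'\|/\|M\|$, we also have
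\begin{equation}
\E\|\Phi(N+G(U,\xi))-\Phi(N'+G(U',\xi))\|\le C(\|N-N'\|+\|U-U'\|).
\label{eq:lip}
\end{equation}

The momentum carried into step $t$ and its frozen counterpart are
\[
N_t=\sum_{j=1}^t\pi_{t,j}G(U_{t-j},\xi_{t-j}),\qquad
N_t(U)=\sum_{j\ge1}\beta^jG(U,\xi_{t-j}).
\]
Then $Q_t=\Phi(N_t+G(U_t,\xi_t))$, and $F(U)=\E H(N_t(U),U)$ is $C^2$. We measure recent motion by
\[
\Delta_t=\vartheta^t+\sum_{j=0}^t\vartheta^j\min\{1,\;a_{t-j}+\beta\eta_{t-j}w_{t-j}\}.
\]
For fixed-norm Muon, take $\pi_{t,j}=\beta^j$ and $w_t=0$.

\begin{lemma}
\label{lem:avg}
Let $\ell$ be a Lipschitz matrix-valued function on the sphere. For admissible additive Muon and for fixed-norm Muon,
\[
\ip{\ell(U_t)}{Q_t-F(U_t)}=X_t+O(\Delta_t),\qquad X_t=\sum_{j\ge0}X_{t,j}.
\]
Here $X_{t,j}$ is $\cF_{t-j+1}$-measurable, has mean zero given $\cF_{t-j}$, and is bounded by $C\beta^j$. For deterministic weights $b_t$,
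\begin{equation}
\Big\|\sup_{s\le s'}\Big|\sum_{t=s}^{s'}b_tX_t\Big|\Big\|_{L^4}\le C\Big(\sum_tb_t^2\Big)^{1/2}.
\label{eq:max}
\end{equation}
\end{lemma}

\begin{proof}
Set $X_{t,0}=\ip{\ell(U_t)}{Q_t-H(N_t,U_t)}$. If $\beta=0$, no other term is needed.

Suppose $\beta>0$. For $1\le j\le t$, let $\Sigma_j=\min\{1,\sum_{i=1}^j(a_{t-i}+\eta_{t-i}w_{t-i})\}$. Equation \eqref{eq:bar} gives $\|U_t-U_{t-j}\|\le C\Sigma_j$. We also have $|\pi_{t,j}-\beta^j|\le C\vartheta^j\Sigma_j$. For small $\Sigma_j$, this follows from $\rho_{i+1}/\rho_i=\alpha_i(1+O(a_i))$. Otherwise it follows from Lemma~\ref{lem:mem}. Summing over $j$ gives
\begin{equation}
\|N_t-N_t(U_t)\|\le C\Delta_t .
\label{eq:frozen}
\end{equation}
For fixed $U$ and $j\ge1$, define
\[
D_{t,j}(U)=\E[H(N_t(U),U)\mid\cF_{t-j+1}]-\E[H(N_t(U),U)\mid\cF_{t-j}].
\]
These terms sum to $H(N_t(U),U)-F(U)$. Changing $\xi_{t-j}$ changes the function $U\mapsto H(N_t(U),U)$ by $O(\beta^j)$ in $C^1$ norm. Hence $D_{t,j}$ has $C^1$ norm $O(\beta^j)$. Set
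\[
X_{t,j}=\ip{\ell(U_{t-j})}{D_{t,j}(U_{t-j})}.
\]
Replacing $U_t$ by $U_{t-j}$ in these terms costs $O(\Delta_t)$ in total. Together with \eqref{eq:frozen}, this proves the decomposition. For each $j$, the $X_{t,j}$ are martingale differences in $t$. The Burkholder and Doob inequalities, summed over $j$, give \eqref{eq:max}.
\end{proof}

\subsection{The remaining noise cannot be predicted}

When $\sum_t\bar\eta_t<\infty$, put $v_s=(\sum_{t\ge s}\bar\eta_t^2)^{1/2}>0$.

\begin{lemma}
\label{lem:pred}
Suppose $\sum_t\bar\eta_t<\infty$, and suppose $\psi(M)=\ip{\ell(U_*)}{\Phi(M)}$ is not identically zero on $\cT$. Let $A$ be an event on which $U_t\to U_*$ and $\Delta_t\to0$. If there are $\cF_s$-measurable variables $Y_s$ such that
\[
\sum_{t\ge s}\bar\eta_tX_t=Y_s+o_P(v_s)\quad\text{on }A,
\]
then $\Prob(A)=0$.
\end{lemma}

\begin{proof}
\emph{Reduction to stationary noise.} Let $G_t^*=G(U_*,\xi_t)$ and $M_t^*=N_t(U_*)+G_t^*$. Define $X_{t,j}^*$ as in Lemma~\ref{lem:avg}, with every direction replaced by $U_*$ and $N_t$ by $N_t(U_*)$. Then
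\[
X_t^*:=\sum_jX_{t,j}^*=\psi(M_t^*)-\E\psi(M_t^*).
\]
Fix $j$. On $A$, the variance of $X_{t,j}-X_{t,j}^*$ given $\cF_{t-j}$ tends to zero. For $j\ge1$ this follows from the $C^1$ bound on $D_{t,j}$, and for $j=0$ from \eqref{eq:lip} and \eqref{eq:frozen}. Multiply each difference by the indicator that its conditional variance is at most $\epsilon^2$. On $A$, this changes only finitely many terms. The resulting weighted sum over $t\ge s$ has $L^2$ norm at most $\epsilon v_s$. All lags $j>j_0$ together contribute at most $C\beta^{j_0}v_s$ in $L^2$. Therefore
\begin{equation}
S_s:=\sum_{t\ge s}\bar\eta_tX_t^*=Y_s+o_P(v_s)\quad\text{on }A .
\label{eq:pred}
\end{equation}

\emph{A variance bound.} The function $\psi$ is odd and analytic on the connected set $\cT\setminus\{0\}$, and it is not identically zero. It is therefore nonconstant on every ball. Let $\omega$ be the density of $G_t^*$, and choose $r$ so that $\omega\ge c$ on the ball of radius $2r$. By compactness,
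\begin{equation}
\min_{u\in\R}\int_{x\in\cT,\;\|x\|\le r}(\psi(N+x)-u)^2\,dx\ge c
\label{eq:var}
\end{equation}
uniformly over $N$ in any bounded subset of $\cT$.

Among the times $t\ge s$, choose a parity class that carries at least half of $v_s^2$. Condition on $\cF_s$ and on $M_t^*$ at the times of the other parity. The sequence $M_t^*=\beta M_{t-1}^*+G_t^*$ is a Markov chain, so its values in the chosen class are conditionally independent. For $t$ in this class, $G_t^*$ has conditional density proportional to $\omega(x)\omega(y-\beta x)$, where $y=\beta G_t^*+G_{t+1}^*$. The normalizing integral is at most $\sup\omega$. If $\|y\|\le r$, the conditional density is thus at least $c$ on the ball of radius $r$. The event $\|y\|\le r$ has probability at least $c$ and is independent of $\cF_s$. By \eqref{eq:var},
\[
\operatorname{Var}(S_s\mid\cF_s)\ge cv_s^2 .
\]

\emph{Conclusion.} We have $S_s-\E[S_s\mid\cF_s]=\sum_j\sum_{t\ge s+j}\bar\eta_tX_{t,j}^*$. Its conditional fourth moment is at most $Cv_s^4$, by the argument for \eqref{eq:max}. Apply the conditional Paley--Zygmund inequality to $(S_s-Y_s)^2$. The event $B_s=\{|S_s-Y_s|\ge cv_s\}$ then satisfies $\Prob(B_s\mid\cF_s)\ge c$. Since $\Prob(A\mid\cF_s)\to\mathbf 1_A$ in $L^1$,
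\[
\Prob(A\cap B_s)\ge c\,\Prob(A)-o(1).
\]
The left side tends to zero by \eqref{eq:pred}.
\end{proof}

\subsection{Time to collapse}

Assume $\zeta>0$. Let $U(s)$ solve the mean angular dynamics from a point $U$ near $U_*$, and put $z(U)=\ip{F(U)}U$. Define
\[
\Theta(\rho U)=\rho\int_0^\infty\exp\Big(-\int_0^sz(U(s'))\,ds'\Big)ds .
\]
This is the time at which the solution of $\dot W=-F(W/\|W\|)$ reaches zero.

By linear stability and the variational equations, the first two derivatives of $U(s)$ with respect to $U$ are bounded uniformly in $s$, for $U$ near $U_*$. Along these trajectories $z\ge\zeta/2$. The integrand and its first two derivatives are thus $O((1+s)^2e^{-\zeta s/2})$, so $\Theta$ is positive and $C^2$ near the ray through $U_*$. Differentiating along the flow gives
\[
\ip{\nabla\Theta(U)}{F(U)}=1 .
\]
Extend $\Theta$ from a smaller cone to a $C^2$ function on nonzero matrices that is homogeneous of degree one.

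Let $A=\{U_t\to U_*,\ a_t\to0\}$, and apply Lemma~\ref{lem:avg} with $\ell=\nabla\Theta$. The Taylor remainder in one step is $O(\bar\eta_ta_t)$. On $A$, for all large $t$,
\begin{equation}
\Theta(\bar W_t)-\Theta(\bar W_{t+1})=\bar\eta_t\big(1+X_t+O(\Delta_t)\big).
\label{eq:theta}
\end{equation}

\subsection{Nonconvergence under inward drift}

\begin{proof}[Proof of Theorem~\ref{thm:sign}(c)]
By Lemma~\ref{lem:mem}, it suffices to show that $\Prob(A)=0$. If $\beta>0$, admissibility gives
\begin{equation}
\eta_tw_t=a_t\alpha_t\rho_tw_t\le Ca_t\rho_t .
\label{eq:wd}
\end{equation}

\emph{Case 1: $\tau_t:=\sum_{i<t}\bar\eta_i\to\infty$.}
Suppose $\Prob(A)>0$. Since $\bar\rho_t\le1+q_*\tau_t$, any path in $A$ shows that the deterministic schedule satisfies $\bar\eta_t=o(\tau_t)$.

Fix a small $\epsilon>0$, and call $t$ \emph{heavy} if $\beta\eta_tw_t>\epsilon$. Along a path in $A$, \eqref{eq:wd} gives $\rho_t\ge1$ at all late heavy times. Also $\rho_t\le(1+q_*\tau_t)\prod_{i<t}\alpha_i$. Hence there are only $O(\log\tau_t)$ heavy times before $t$. For a fixed $K\ge4$, infinitely many of the deterministic blocks
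\[
I_k=\{t:K^k\le\tau_t<K^{k+1}\}
\]
therefore contain a bounded number of heavy times.

Along these blocks, $\max_{I_k}\bar\eta_t=o(K^k)$. On $A$ we obtain
\[
\sum_{I_k}\bar\eta_t=(K-1+o(1))K^k,\qquad
\sum_{I_k}\bar\eta_t\Delta_t\le(C\epsilon+o(1))K^{k+1},\qquad
\sum_{I_k}\bar\eta_tX_t=o_P(K^k).
\]
The last estimate uses \eqref{eq:max}. If $\epsilon$ is small, \eqref{eq:theta} shows that $\Theta$ falls by at least $K^{k+1}/2$ during the block, with probability tending to one given $A$. It starts the block at most $CK^k$, with $C$ independent of $K$. For large $K$ this contradicts its positivity.

In the remaining cases $\sum_t\bar\eta_t<\infty$. Then $\bar W_t$ has a limit $\bar W_\infty$, and $\rho_t\le\bar\rho_t\le C$. By \eqref{eq:wd}, $\beta\eta_tw_t\le Ca_t$, so $\Delta_t\to0$ on $A$. Write
\[
r_s=\sum_{t\ge s}\bar\eta_t,\qquad E_s=\sum_{t\ge s}\bar\eta_t\Delta_t .
\]

\emph{Case 2: the event $A_0=A\cap\{\bar W_\infty=0\}$.}
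Summing \eqref{eq:theta} gives, for large $t$,
\begin{equation}
\Theta(\bar W_t)=r_t+\sum_{i\ge t}\bar\eta_iX_i+O(E_t).
\label{eq:tail}
\end{equation}
We claim that $E_s=o_P(v_s)$ on $A_0$. Fix $K$, and let $s'$ be the first $t\ge s$ with $r_t\le Kv_s$. Then $E_{s'}\le Kv_s\sup_{t\ge s}\Delta_t=o(v_s)$.

By \eqref{eq:max}, outside an event of probability $C/K^4$, the noise sum in \eqref{eq:tail} is at most $Kv_s/4$ in absolute value for all $t\ge s$. Also $E_t=o(r_t)$. For large $s$ and $s\le t<s'$, it follows that $\Theta(\bar W_t)\ge Kv_s/2$. Thus
\[
a_t\le\frac{C\bar\eta_t}{Kv_s},\qquad \sum_{s\le t<s'}a_t^2\le\frac C{K^2}.
\]
Since $\Delta_t\le\vartheta\Delta_{t-1}+Ca_t$, the $\ell^2$ norm of $(\Delta_t)_{s\le t<s'}$ is at most $C/K+C\Delta_{s-1}$. Cauchy--Schwarz gives $E_s\le(C/K+o(1))v_s$. Letting $K\to\infty$ proves the claim.

Now apply Lemma~\ref{lem:pred} with $Y_s=\Theta(\bar W_s)-r_s$. The function $\psi$ is not identically zero, because $\E\psi(M_t^*)=\ip{\nabla\Theta(U_*)}{F(U_*)}=1$. Hence $\Prob(A_0)=0$.

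\emph{Case 3: the event $A_1=A\cap\{\bar W_\infty\ne0\}$.}
Here $\sum_ta_t<\infty$. Hence $\sum_t\Delta_t^2<\infty$, and $E_s=o(v_s)$ by Cauchy--Schwarz. The matrices $x_t=\cP_{U_*}\bar W_t$ tend to zero. Apply Lemma~\ref{lem:avg} with constant functions $\ell$ running through an orthonormal basis of $\cT$. With $X_i$ now matrix-valued, we get
\[
x_t=\sum_{i\ge t}\bar\eta_i\cP_{U_*}F(U_i)+\sum_{i\ge t}\bar\eta_iX_i+O(E_t).
\]
For large $i$, $\|\cP_{U_*}F(U_i)\|\le C\|x_i\|/\bar\rho_i$. For $t\ge s$, the first sum is therefore at most
\[
C\sup_{i\ge s}\|x_i\|\sum_{i\ge s}a_i=o\Big(\sup_{i\ge s}\|x_i\|\Big).
\]
By \eqref{eq:max}, $\sup_{i\ge s}\|x_i\|=O_P(v_s)$ on $A_1$. The first sum is thus $o_P(v_s)$. Apply Lemma~\ref{lem:pred} to one basis element $V$, with $Y_s=\ip V{x_s}$. Its hypothesis holds because $\psi(V)>0$ by \eqref{eq:cond}. Hence $\Prob(A_1)=0$.
\end{proof}

\subsection{Local convergence}

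\begin{proof}[Proof of Theorem~\ref{thm:sign}(a) and (b)]
Apply Lemma~\ref{lem:avg} entrywise. While the norm stays near $1$, both methods satisfy
\[
W_{t+1}=W_t-\eta_t\big(B(W_t)+X_t+O(\eta_t+\vartheta^t)\big).
\]
Here $B(W)=\cP_UF(U)$ in (a) and $B(W)=F(U)-\zeta W$ in (b), with $U=W/\|W\|$. The constants do not depend on $t_0$.

Put $R_t=\sum_{i\ge t}\eta_iX_i$ and $\delta_t=\eta_t(\|R_t\|+\eta_t+\vartheta^t)$. By \eqref{eq:max}, $R_t\to0$ almost surely and
\[
\E\Big[\sup_t\|R_t\|+\sum_t\delta_t\Big]\le Ct_0^{-1/2}.
\]
By Markov's inequality, the bracket is below any fixed small constant with probability $1-O(t_0^{-1/2})$. Work on this event. Near $U_*$, the shifted iterates $W_t'=W_t-R_t$ obey
\[
W_{t+1}'=W_t'-\eta_tB(W_t')+O(\delta_t).
\]
Choose a quadratic Lyapunov norm on $\cT$ for the stable linearization. Let $d_t$ be this norm of $\cP_{U_*}W_t'/\|W_t'\|$, and let $u_t=|\,\|W_t'\|-1|$. In a small neighborhood of $U_*$,
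\[
d_{t+1}\le(1-c\eta_t)d_t+C\delta_t,\qquad u_{t+1}\le u_t+C\eta_td_t+C\delta_t .
\]
In (b), the second inequality uses $0\le1+\zeta\eta_t\le1$. Summing shows that $d_t$, $u_t$ and $\sum_{i<t}\eta_id_i$ are at most $C(d_0+u_0+\sum_i\delta_i)$. For small $\mathcal N$, the iterates therefore never leave the neighborhood. Since $\sum_t\eta_t=\infty$ and $\sum_t\delta_t<\infty$, the first inequality gives $d_t\to0$. Hence $U_t\to U_*$.
\end{proof}

\section{Both Signs for the Cosine Loss}
\label{app:example}

We prove Proposition~\ref{prop:example}. The stochastic gradient is $G(U,Z)=\cP_U(Z-U_*)$. We first choose symmetric noise that makes $U_*$ stable, and then add rare outliers that set the sign of $\zeta$.

\subsection{Symmetric noise}

Draw a matrix uniformly from the unit ball, and multiply its first row and first column by a small $\gamma>0$. Call the result $Z^0$. It satisfies Assumption~\ref{as:noise}. Let $F_0$ be its mean update, and put $\tilde Z=\sum_j\beta^jZ_j^0$.

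By oddness, $\E\Phi(\cP_U\tilde Z)=0$ for every $U$. Also $\nabla f(U)=U-U_*+O(\|U-U_*\|^2)$. Therefore $F_0(U_*)=0$, and the linearization of $\cP_UF_0(U)$ is
\[
(1-\beta)^{-1}\,\cP_{U_*}\E\,D\Phi(\cP_{U_*}\tilde Z)\big|_{\cT}.
\]
The matrix $\cP_{U_*}\tilde Z$ is a diagonal rescaling of a spherically symmetric vector in $\cT$. Since $D\Phi$ is homogeneous of degree $-1$, replacing this vector by a standard Gaussian changes the expectation only by a positive factor. Call the rescaled Gaussian $\Xi$. Gaussian integration by parts shows that the linearization has entries proportional to
\[
\E[\Phi(\Xi)_{ij}\Xi_{kl}]/\operatorname{Var}(\Xi_{kl}).
\]
Invariance under sign changes of rows $2,\dots,m$ and columns $2,\dots,n$ makes the off-diagonal entries zero.

By permutation symmetry, the diagonal entries are constant on each of three classes: the first column, the first row and the remaining block. The sum of $\Phi(\Xi)_{ij}\Xi_{ij}$ over the first column is
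\[
(\Xi^\top\Phi(\Xi))_{11}\ge c_\phi(\Xi^\top\Xi)_{11}/\|\Xi\|>0,
\]
and the first row is treated in the same way. Over the remaining block, the sum has expectation at least $c_\phi\E\|\Xi\|-O(\gamma)$, which is positive for small $\gamma$. Thus $U_*$ is linearly stable.

\subsection{Rare outliers}

Choose a rank-two matrix $Y^0=\sigma_1u_1v_1^\top+\sigma_2u_2v_2^\top$ whose singular vectors satisfy
\[
\sigma_1(u_1)_1(v_1)_1=-\sigma_2(u_2)_1(v_2)_1\ne0 .
\]
Then $Y^0_{11}=0$ and $\Phi(Y^0)_{11}=(k_1-k_2)\sigma_1(u_1)_1(v_1)_1\ne0$. Negate $Y^0$ if necessary so that this number is positive. Obtain $Y$ from $Y^0$ by independent uniform sign changes of rows $2,\dots,m$ and columns $2,\dots,n$. Set
\[
Z=Z^0+L\chi Y,\qquad \chi\sim\mathrm{Bernoulli}(\epsilon),
\]
with $Z^0$, $\chi$ and $Y$ independent. This noise is bounded, has mean zero and satisfies Assumption~\ref{as:noise}. Its invariance under the sign changes forces $F(U_*)=\zeta U_*$.

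For $N\in\cT$, let $h(N)=\E\Phi(\cP_{U_*}\tilde Z+N)_{11}$. This function is Lipschitz and invariant under the sign changes. It satisfies $h(0)=0$ and $h(xY^0)\to\Phi(Y^0)_{11}>0$ as $x\to\infty$. Put $O_j=L\sum_{i<j}\beta^i\chi_iY_i$. Telescoping gives
\[
\zeta=\E h(O_\infty)=\epsilon\sum_{j\ge0}\E\big[h(O_j+L\beta^jY_j)-h(O_j)\big].
\]
The $j$th summand is $O(L\beta^j)$. By dominated convergence,
\[
\lim_{\epsilon\to0}\zeta/\epsilon=\sum_{j\ge0}h(L\beta^jY^0).
\]
This is positive for large $L$. For $\beta=0$ there is only one term. For $\beta>0$, the terms with $L\beta^j$ below a fixed threshold have bounded sum, while the others are bounded below by a positive constant and grow in number with $L$.

Fix such an $L$. The function $H$ for the noise $Z^0$ has bounded second derivatives, and $\E\|O_\infty\|=O(\epsilon)$. Hence $F\to F_0$ in $C^1$ as $\epsilon\to0$, and stability persists for small $\epsilon$. The same argument applies to $-Z$, whose drift is $-\zeta$ by oddness. \qed

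\section{Proof of the Finite-Horizon Rate}
\label{app:rate}

Constants in this appendix depend on the problem and on auxiliary fixed parameters, but not on $T$ or the schedule.

\subsection{Norm and overlap recursions}

Let $(z_t,q_t,\mu_t)$ be the type at step $t$. Since $q_t\ge2|z_t|$ and $q_t\ge4\mu_t$, a step with $q_t=0$ would not move the iterate. We use, as part of the gradient model, that the sampled gradients are nonzero, as they are for the oracle of Proposition~\ref{prop:oracle}; Theorem~\ref{thm:rate} is proved here for such problems, and Appendix~\ref{app:zero} removes this restriction. By \eqref{eq:cond}, $c\le q_t\le q_*$. The norm depends only on the types:
\[
\bar\rho_{t+1}=R_t(\bar\rho_t),\qquad R_t(x)=\sqrt{(x-\bar\eta_tz_t)^2+\bar\eta_t^2q_t^2}.
\]
So does the angle $\theta_t$ between $U_t$ and $U_{t+1}$, since $(\cos\theta_t,\sin\theta_t)$ is proportional to $(1-a_tz_t,\,a_tq_t)$. In particular, $\cos\theta_t\ge-1/2$ and $\sin\theta_t\ge c\min\{1,a_t\}$.

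Put $y_t=\ip{U_t}{U_*}$ and $\gamma_t=\mu_t/q_t\le1/4$. Then
\begin{equation}
\E[y_{t+1}\mid\cF_t,\text{ all types}]=y_t\cos\theta_t+\gamma_t(1-y_t^2)\sin\theta_t .
\label{eq:y}
\end{equation}
Define $e_t=\E[1-y_t\mid\text{all types}]$, so that $e_0=1$ and $\E e_T=\E f(W_T)$. Cauchy--Schwarz and $y^2+(1-y^2)^2\le1$ bound \eqref{eq:y} by $(\cos^2\theta_t+\frac1{16}\sin^2\theta_t)^{1/2}$. Hence
\begin{equation}
e_{t+1}\ge\tfrac13\sin^2\theta_t .
\label{eq:inject}
\end{equation}
Using $1-y^2\le\min\{1,2(1-y)\}$ instead gives
\begin{equation}
1-e_{t+1}\le(1-e_t)\cos\theta_t+\gamma_t\min\{1,2e_t\}\sin\theta_t .
\label{eq:e}
\end{equation}
If $e_t\le1/2$, the right side is at most $((1-e_t)^2+e_t^2/4)^{1/2}\le1-e_t+e_t^2/4$. If $e_t>1/2$, it is at most $3/4$. Thus $1/e_{t+1}\le\max\{4,1/e_t+1\}$, and
\begin{equation}
\mathcal E(T)\ge1/(T+4).
\label{eq:floor}
\end{equation}

\subsection{Upper bounds}

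Fix $\epsilon\in(0,1/2)$ and $\kappa>0$ with $\kappa\zeta<1/2$. Set
\[
a=\kappa\log T/T,\qquad r_t=(1-\zeta a)^t,\qquad \eta_t=ar_t,\qquad w_t=0 .
\]
Up to the first time at which $|\bar\rho_t/r_t-1|>\epsilon$, we have
\[
\bar\rho_t-r_t=\sum_{i<t}ar_i\big(\zeta-z_i+O(a)\big).
\]
Also $\max_{i\le t}r_i/r_t\le T^{1/2-c}$. By Hoeffding's inequality, with probability $1-O(1/T)$ this sum is at most
\[
Cr_tT^{1/2-c}\big(a\sqrt{T\log T}+a^2T\big)=o(r_t)
\]
in absolute value for all $t\le T$. So no violation occurs.

Stop the process at a violation or when $y_t<-1/2$. Before stopping, $y_t$ has increments $O(a)$ with conditional mean $a_t\lambda(1-y_t^2)+O(a^2)$. Since $y_0=0$, Doob's inequality bounds the probability of reaching $y_t<-1/2$ by $Ca^2T$. For $V_t=(1-y_t)/(1+y_t)$, Taylor expansion gives, before stopping,
\[
\E[V_{t+1}\mid\cF_t]\le\Big(1-\frac{2\lambda a}{1+\epsilon}\Big)V_t+Ca^2 .
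\]
Iterate this on the event that stopping has not occurred, and use $f(W_t)\le2V_t$. We obtain
\[
\E f(W_T)\le2T^{-2\lambda\kappa/(1+\epsilon)}+C\log^2T/T .
\]
If $\zeta>0$, let $\kappa\uparrow1/(2\zeta)$ and $\epsilon\downarrow0$. If $\zeta\le0$, take $\kappa=1/\lambda$. This proves the upper bound on $\mathcal E(T)$. For fixed-norm Muon, $a_t=a$ exactly and the restriction on $\kappa$ is unnecessary. Taking $\kappa=1/\lambda$ proves its rate.

\subsection{A schedule cannot aim the final norm}

Assume $\zeta>0$ and fix a small $\epsilon>0$. Put $\delta=1/\log^2T$, and call step $t$ \emph{calm} if $a_t\le\delta$. For $0\le s\le T$, let $\mathcal C_s$ be the event that steps $s,\dots,T-1$ are all calm. Define
\[
S_s=\sum_{s\le t<T}a_t,\qquad
B_s=\mathcal C_s\cap\big\{\bar\rho_T\ge c_0T^{-1/2}e^{-\epsilon S_s}\bar\rho_s\big\}.
\]

\begin{lemma}
\label{lem:aim}
For a sufficiently small constant $c_0$ and all large $T$,
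\[
\Prob(B_s\mid\cF_s)\ge cT^{-\epsilon}\,\Prob(\mathcal C_s\mid\cF_s)
\qquad\text{whenever }\Prob(\mathcal C_s\mid\cF_s)\ge T^{-2}.
\]
\end{lemma}

\begin{proof}
Condition on $\cF_s$, and rescale the norms and step sizes so that $\bar\rho_s=1$. If $\sum_{s\le t<T}\bar\eta_t\le1/(4q_*)$, then $\bar\rho_T\ge1/2$ and $B_s=\mathcal C_s$. Otherwise let $I$ be the shortest initial segment of steps whose total step size exceeds $1/(4q_*)$. The norm is at most $2$ before each step in $I$. Since $\mathcal C_s$ has positive probability, $\bar\eta_t\le2\delta$ on $I$. In particular, $\sum_I\bar\eta_t^2\le C\delta$.

As $z$ is not constant, there are $z_-<z_+$ such that the \emph{low} types $z\le z_-$ and the \emph{high} types $z\ge z_+$ both have positive probability. By Hoeffding's inequality,
\begin{equation}
\sum_{t\in I\text{ high}}\bar\eta_t\ge c
\label{eq:high}
\end{equation}
except with probability $e^{-c/\delta}\le T^{-2}/2$.

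We now perturb the types. Independently for each $t\in I$, with probability $h_t=T^{-1/2}+\bar\eta_t$, replace a high type by an independent type conditioned to be low. Primes denote the perturbed process.

\emph{Effect on the norm.} For $x\ge\bar\eta_t/\delta$, we have $\partial_xR_t(x)\ge1-C\bar\eta_t^2/x^2$. At such $x$, replacing a high type by a low one increases $R_t(x)$ by at least $c\bar\eta_t$. On $\mathcal C_s$, induction therefore gives $\bar\rho_t'\ge\bar\rho_t$, so the perturbed steps are also calm. Integrating the derivative bound gives
\[
\bar\rho_{t+1}'-\bar\rho_{t+1}\ge(1-C\delta a_t')(\bar\rho_t'-\bar\rho_t)+c\bar\eta_t\mathbf 1\{t\text{ is replaced}\}.
\]
For large $T$, it follows that
\[
\bar\rho_T'\ge ce^{-\epsilon S_s'}\sum_{t\text{ replaced}}\bar\eta_t
\ge cT^{-1/2}e^{-\epsilon S_s'}\sum_{t\text{ replaced}}\min\{1,\sqrt T\bar\eta_t\}.
\]
Given the original types, the last sum consists of independent variables in $[0,1]$. Since $h_t\min\{1,\sqrt T\bar\eta_t\}\ge\bar\eta_t$, its mean is at least $c$ under \eqref{eq:high}. By Paley--Zygmund, it exceeds $c/2$ with probability bounded below. The perturbed law $\Prob'$ thus satisfies $\Prob'(B_s)\ge c\,\Prob(\mathcal C_s)$ when $c_0$ is small.

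\emph{Cost of the perturbation.} The likelihood ratio $d\Prob'/d\Prob$ is a product of independent factors $1+O(h_t)$ with mean one, and $\sum_Ih_t^2\le C$. For each fixed $k$, its $k$th moment is therefore bounded. H\"older's inequality gives
\[
c\,\Prob(\mathcal C_s)\le\Prob'(B_s)\le C_k\,\Prob(B_s)^{1-1/k}.
\]
Since $\Prob(\mathcal C_s)\ge T^{-2}$, we get $\Prob(B_s)\ge c_kT^{-2/(k-1)}\Prob(\mathcal C_s)$. Choose $k\ge1+2/\epsilon$.
\end{proof}

\subsection{Lower bound}

Let $\nu$ be the first time after the last step that is not calm, with $\nu=0$ if all steps are calm. Let $J_s\in\cF_s$ be the event that $s=0$ or step $s-1$ is not calm. The events $J_s\cap\mathcal C_s=\{\nu=s\}$ partition the sample space. Starting states with $\Prob(\mathcal C_s\mid\cF_s)<T^{-2}$ account for total probability at most $(T+1)/T^2$. Summing Lemma~\ref{lem:aim} over $s$ gives
\begin{equation}
\Prob(B_\nu)\ge cT^{-\epsilon}.
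\label{eq:B}
\end{equation}

Put $b_t=a_t\mathbf 1\{a_t\le\delta\}$, which is $\cF_t$-measurable. By Hoeffding's lemma, the exponential of $(c/\delta)\sum_tb_t(\mu_t-\lambda-\epsilon)$ is a supermartingale, for a small $c$ depending on $\epsilon$. The same holds with $\zeta-z_t$ in place of $\mu_t-\lambda$. Apply Markov's inequality and a union bound over starting times. With probability at least $1-1/T$, writing $S=S_\nu$,
\begin{equation}
\sum_{\nu\le t<T}a_t\mu_t\le(\lambda+\epsilon)S+1,\qquad
\sum_{\nu\le t<T}a_tz_t\ge(\zeta-\epsilon)S-1 .
\label{eq:lln}
\end{equation}

On a calm step, $\log(\bar\rho_{t+1}/\bar\rho_t)=-a_tz_t+O(\delta a_t)$. Thus \eqref{eq:lln} gives $\bar\rho_T/\bar\rho_\nu\le Ce^{-(\zeta-2\epsilon)S}$. On $B_\nu$, this implies
\[
S\le\frac{\frac12\log T+C}{\zeta-3\epsilon}.
\]
We have $e_\nu\ge c\delta^2$, by \eqref{eq:inject} if $\nu>0$ and by $e_0=1$ otherwise. On a calm step, \eqref{eq:e} gives
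\[
\min\{1,e_{t+1}\}\ge\min\{1,e_t\}\,(1-2a_t\mu_t-C\delta a_t).
\]
So when both $B_\nu$ and \eqref{eq:lln} hold,
\[
e_T\ge c\delta^2e^{-2(\lambda+2\epsilon)S}\ge c\delta^2\,T^{-(\lambda+2\epsilon)/(\zeta-3\epsilon)}.
\]
By \eqref{eq:B}, this event has probability at least $cT^{-\epsilon}$ for large $T$. The constants do not depend on the schedule. Letting $\epsilon\downarrow0$ gives $\mathcal E(T)\ge T^{-\lambda/\zeta-o(1)}$. Together with \eqref{eq:floor}, this proves the lower bound.

\subsection{Samples with zero gradient}
\label{app:zero}

Definition~\ref{def:hom} also permits $Q=0$, which has type $(0,0,0)$. For such a step, set $\gamma_t=0$ and $\theta_t=0$. The recursions \eqref{eq:y}--\eqref{eq:floor} and the upper bounds remain valid. The only estimate that fails is $\sin\theta_t\ge c\min\{1,a_t\}$, which was used to obtain $e_\nu\ge c\delta^2$.

Let $\omega_0=\Prob(Q\ne0)$, which is positive because $\lambda>0$. Replace $J_s$ by the event $J_s'$ that $s=0$, or that step $s-1$ is not calm and has $Q_{s-1}\ne0$. Let $P_s(x)$ be the probability of $\mathcal C_s$ given $\bar\rho_s=x$. This function is nondecreasing, because $R_t$ is increasing on the calm range. A zero step that is not calm leaves the norm unchanged, so we must also account for runs whose last such step is zero.

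For this purpose, call a step \emph{quiet} if it is calm or has $Q_t=0$, and run the preceding argument with quiet steps in place of calm ones. Then $\nu$ follows a nonzero step that is not calm, the events $J_s'\cap\mathcal C_s$ partition the sample space, and $e_\nu\ge c\delta^2$ holds again. Define $S_s$ as the sum of $a_t$ over calm steps only. The other quiet steps change neither $\bar\rho_t$ nor $e_t$, so the lower-bound argument is unchanged once Lemma~\ref{lem:aim} is established for quiet steps.

To establish it, condition on $\cF_s$ and rescale so that $\bar\rho_s=1$. Fix a constant $K$. Along any path, let $D$ be the set of steps from $s$ on that are not calm. Each such step is quiet with conditional probability $1-\omega_0$. Hence the probability that all steps are quiet and $|D|>K\log T$ is at most $T^{-3}$ when $K$ is large. In the proof of the lemma, form the initial segment $I$ using only steps with $\bar\eta_t\le\delta/2$, and stop when their total first exceeds $1/(4q_*)$. Steps with $\bar\eta_t>\delta/2$ in this range may be calm only when $\bar\rho_t>1/2$.

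The comparison of the original and perturbed paths needs two modifications. First, a step that is not calm on the original path has $Q_t=0$, so it acts as the identity on both paths and preserves their gap, provided that it is not replaced. Since $z_+$ may be chosen positive when $\zeta>0$, zero steps are never high and are never replaced. Second, to include all steps that can reduce the norm, form $I$ instead from the steps with $\bar\eta_t\le4\delta$, stopping when their total first exceeds $1/(4q_*)$. Until then, a quiet path has norm at most $2$, and every step with $\bar\eta_t>4\delta$ is not calm and hence is zero. If the total never exceeds $1/(4q_*)$, then $\bar\rho_T\ge1/2$ on every quiet path. Otherwise $\sum_I\bar\eta_t^2\le C\delta$, and \eqref{eq:high} holds as before. Every replaced step is nonzero and quiet on the original path, so it is calm on both paths. The gap recursion and the likelihood-ratio bound therefore apply unchanged. This proves Lemma~\ref{lem:aim} for quiet steps, and completes the proof of Theorem~\ref{thm:rate}. \qed

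\subsection{An explicit oracle}

We prove Proposition~\ref{prop:oracle}. At each unit $U\in\R^{4\times2}$, a fair coin selects one of two types. All choices below can be made measurably in $U$.

\paragraph{Signal type.}
Let $g=\nabla f(U)$, so that $\|g\|\le1$. The $2\times2$ matrix $U^\top g$ has trace zero. Hence there is an orthonormal basis $v_1,v_2$ with $v_i^\top U^\top gv_i=0$. Write $gv_iv_i^\top=g_iE_i$, where $g_i\in[0,1]$ and $E_i$ is a unit tangent matrix of rank one. If $g_i=0$, choose any such $E_i$.

Pick $i$ uniformly and return $G=\pm\sigma E_i$, with a sign of mean $4g_i/\sigma$. The conditional mean of $G$ is $2g$, and $\Phi(G)=\pm\phi(1)E_i$. The type is
\[
(z,q,\mu)=\big(0,\ \phi(1),\ 2\phi(1)/\sigma\big).
\]

\paragraph{Noise type.}
Let $E$ be the $2\times2$ reflection that exchanges two orthonormal right singular vectors of $U$, multiplied by a uniform random sign. Then $E^2=I$ and $\ip{UE}U=0$. Put
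\[
S=\tfrac{\sigma_1+\sigma_2}2I+\tfrac{\sigma_1-\sigma_2}2E,\qquad
K=\tfrac{k_1+k_2}2I+\tfrac{k_1-k_2}2E .
\]
Fix $b$ with $|b|\le\min\{\sigma_1,\sigma_2\}$. The orthogonal complement of the range of $U$ has dimension at least two. We can therefore choose $Z$ with
\[
U^\top Z=0,\qquad Z^\top Z=S^2-b^2EU^\top UE .
\]
Give $Z$ an independent uniform sign, set $Y=bUE+Z$, and return $G=\sigma Y$.

The matrix $Y$ is tangent, has mean zero and satisfies $Y^\top Y=S^2$. Thus $\|Y\|=1$ and
\[
\Phi(G)=YK=\tfrac{b(k_1-k_2)}2\,U+\tfrac{b(k_1+k_2)}2\,UE+ZK .
\]
The last two terms are tangent and have mean zero. The type is
\[
z=\tfrac{b(k_1-k_2)}2,\qquad q^2=\phi(\sigma_1)^2+\phi(\sigma_2)^2-z^2,\qquad \mu=0 .
\]

The mixture is unbiased and has $\|G\|=\sigma$. For $\sigma\ge8$ and small $|b|$, it satisfies Definition~\ref{def:hom} with $\lambda=\phi(1)/\sigma$ and $\zeta=b(k_1-k_2)/4$. Since $k_1\ne k_2$, varying $b$ gives every sufficiently small $\zeta$. \qed

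\end{document}
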